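\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Lions' ergodic theorem in Hadamard spaces]{Lions' Ergodic Theorem for Monotone Equilibrium Problems Holds in Finite-Dimensional Hadamard Spaces and Fails in General}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the means of the proximal point algorithm for solvable monotone equilibrium problems, under the usual convexity and semicontinuity conditions on the bifunction and for arbitrary step sizes with divergent sum. In Hilbert spaces these means converge weakly, by a theorem of Lions. First we prove that in every Hadamard space the barycenters of the iterates over longer and longer time windows $\Delta$-converge to an equilibrium point, provided that the windows begin late enough. Then we prove that no delay is needed if the space has finite dimension or is CAT($\kappa$) for some $\kappa<0$. Thus Lions' theorem holds in these spaces, without local compactness and without convexity of half-spaces. Next we show that the theorem is false in general Hadamard spaces, even for constant steps and a Lipschitz skew-symmetric bifunction. Finally we apply the positive results to a splitting method and to saddle point problems.
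\end{abstract}

\maketitle

\section{\bf Introduction}

Let $(X,d)$ be a complete, uniquely geodesic metric space. For $y,z\in X$ and $\alpha\in[0,1]$, the point of the segment $[y,z]$ at distance $\alpha d(y,z)$ from $y$ is written $(1-\alpha)y\oplus\alpha z$. Put
\begin{align*}
E_\alpha(x;y,z)={}&(1-\alpha)d^2(x,y)+\alpha d^2(x,z)-\alpha(1-\alpha)d^2(y,z)\\
&-d^2(x,(1-\alpha)y\oplus\alpha z).
\end{align*}
The space $X$ is a Hadamard space, or a complete CAT(0) space, if this quantity is always nonnegative. Following Kleiner \cite{kl}, we say that $X$ has \emph{finite dimension} if the covering dimensions of its compact subsets are bounded. Such a space need not be locally compact. Examples are complete $\mathbb R$-trees and Euclidean buildings, and CAT(0) polyhedral complexes with finitely many shapes of cells.

The asymptotic center of a bounded sequence $\{x_n\}$ is the unique minimizer of $\limsup d(x_n,\cdot)$. The sequence $\Delta$-converges to $x$ if $x$ is the asymptotic center of each of its subsequences. The following facts can be found in \cite{bac}.

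\begin{lemma}\label{standard}
Let $X$ be a Hadamard space.\\
(i) The metric is convex on $X\times X$.\\
(ii) A family of bounded closed convex sets with the finite intersection property has a common point.\\
(iii) A bounded sequence has a $\Delta$-cluster point, and it $\Delta$-converges if it has only one. A closed convex set contains the $\Delta$-cluster points of its bounded sequences.\\
(iv) The projection $P_C$ onto a nonempty closed convex set $C$ satisfies $d^2(x,P_Cx)+d^2(P_Cx,y)\leq d^2(x,y)$ for all $y\in C$.
\end{lemma}

The \emph{barycenter} ${\rm bar}(\xi)$ of a bounded, separably valued random point $\xi$ of $X$ is the unique minimizer of $y\mapsto\mathbb E\,d^2(\xi,y)$. We use the following properties, for which we refer to Sturm \cite{st}.

\begin{lemma}\label{bar}
(i) $\mathbb E\,d^2(\xi,y)\geq\mathbb E\,d^2(\xi,{\rm bar}(\xi))+d^2({\rm bar}(\xi),y)$ for all $y\in X$.\\
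(ii) If $\xi$ takes its values in a closed convex set $C$, then ${\rm bar}(\xi)\in C$, and $g({\rm bar}(\xi))\leq\mathbb E\,g(\xi)$ for every convex lower semicontinuous function $g$ on $C$ (Jensen's inequality).\\
(iii) $d({\rm bar}(\xi),{\rm bar}(\xi'))\leq\mathbb E\,d(\xi,\xi')$.
\end{lemma}

Let $K$ be a nonempty closed convex subset of a Hadamard space, and let $f:K\times K\to\mathbb R$. An equilibrium point of $f$ is a point $q\in K$ with $f(q,y)\geq0$ for all $y\in K$. We write $S$ for the set of these points. We label the standard conditions as Khatibzadeh and Mohebbi \cite{km} do:\\
$P1$: $f$ vanishes on the diagonal.\\
$P2$: $f$ is upper semicontinuous in the first variable.\\
$P3$: $f$ is convex and lower semicontinuous in the second variable.\\
$P4$: $f$ is monotone, that is, $f(x,y)+f(y,x)\leq0$ on $K\times K$.

For $h>0$ and $x\in K$, the resolvent $J_hx$ is the point $z\in K$ such that
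\begin{equation}\label{res}
d^2(z,y)+d^2(x,z)\leq d^2(x,y)+2hf(z,y),\qquad\forall y\in K.
\end{equation}
Given $x_0\in K$ and steps $h_k>0$ with $t_n:=h_1+\dots+h_n\to\infty$, the proximal point algorithm is
\begin{equation}\label{ppa}
x_k=J_{h_k}x_{k-1}.
\end{equation}
This is the scheme of \cite{km} with $h_k=1/\lambda_{k-1}$. Its weighted means are the barycenters
\begin{equation}\label{mean}
\sigma_n=\mathop{\rm argmin}_{y\in K}\ \sum_{k=1}^nh_k\,d^2(x_k,y).
\end{equation}

Suppose that $S\neq\varnothing$. In a Hilbert space the iterates converge weakly when $\sum h_k^2=\infty$ (Br\'ezis and Lions \cite{bl}). For smaller steps they may circle around $S$ forever. Lions \cite{li} proved that the means $\sigma_n$ always converge weakly to a solution, and Bruck \cite{br} and Passty \cite{pa} obtained analogous results for explicit and splitting methods. In Hadamard spaces, $\Delta$-convergence of the iterates was studied in \cite{km}, for steps bounded away from zero, and later in \cite{kk,kc}. The ergodic theorems that we know in this setting need compactness or an additional convexity hypothesis. The usual one is the condition $(\overline{Q_4})$, which says that all half-spaces $\{z:d(z,x)\leq d(z,y)\}$ are convex; see \cite{ak}, and \cite[Lemma 4.4]{pi} with the references given there.

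It is easy to see that every $\Delta$-cluster point of $\{\sigma_n\}$ is an equilibrium point. The difficulty is uniqueness, because $\Delta$-limits do not respect averaging. In the two-dimensional complex of Lytchak and Petrunin \cite[Section 4]{lp} there are two sequences with the same $\Delta$-limit whose midpoints have a different $\Delta$-limit. So even $\Delta$-convergence of the iterates does not settle the question.

We prove three results. In the first two, $f$ satisfies $P1$--$P4$, $S\neq\varnothing$, and the steps are arbitrary with $\sum h_k=\infty$.
\begin{enumerate}
\item In every Hadamard space, the barycenters over time windows of length $n$ $\Delta$-converge to $p=\lim P_Sx_k$, provided that the $n$th window begins late enough (Theorem \ref{delayed}). The delay depends on the sequence, and we give no bound for it.
\item If $K$ has finite dimension, or is CAT($\kappa$) for some $\kappa<0$, then the means $\sigma_n$ themselves $\Delta$-converge to $p$ (Theorem \ref{lions}).
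\item There is a Hadamard space, made of two convex subsets of a Hilbert space glued together, in which $\{\sigma_n\}$ can fail to $\Delta$-converge, even for constant steps (Theorem \ref{counter}).
\end{enumerate}

The sections are arranged in the following way. Section 2 isolates a Dini-type property of convex functions, which takes the place of compactness. Section 3 collects the estimates that we need for the algorithm. In Section 4 we show that certain triangles spanned by late iterates and a solution are almost flat, and we deduce the first result. The second result is proved in Section 5, and the counterexample is constructed in Section 6. Section 7 contains applications. We close the introduction with two lemmas.

\begin{lemma}\label{resolvent}
Let $f$ satisfy $P1$--$P4$.\\
(i) If $B\subset K$ is closed and convex and $y\in B$, then $f(y,\cdot)\geq0$ on $B$ if and only if $f(\cdot,y)\leq0$ on $B$. In particular, $S$ is closed and convex.\\
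(ii) Each $J_h$ is a well-defined nonexpansive mapping of $K$ into $K$.\\
(iii) If $f(x,y)\geq-Md(x,y)$ for all $y\in K$, where $M\geq 0$, then $d(x,J_hx)\leq Mh$.
\end{lemma}

\begin{proof}
For (i) see \cite[Section 1]{km}. For (ii) see Theorem 5.2 and Proposition 5.4 of \cite{kc}, which build on \cite{kk}. For (iii), put $z=J_hx$ and take $y=x$ in \eqref{res}. Then $d^2(x,z)\leq hf(z,x)\leq-hf(x,z)\leq hMd(x,z)$.
\end{proof}

\begin{lemma}\label{flat}
For all $D,\varepsilon>0$ there is $\delta>0$ with the following property. Let $x,y,q$ be points of a Hadamard space with mutual distances at most $D$ and $E_{1/2}(x;y,q)\leq\delta$. Then for every $\alpha\in[0,1]$,
$$E_\alpha(q;y,x)\leq\varepsilon\qquad\text{and}\qquad E_{1/2}\big(x;(1-\alpha)y\oplus\alpha x,q\big)\leq\varepsilon.$$
\end{lemma}

\begin{proof}
Otherwise an ultralimit \cite[II.3.10]{bh} gives three points of a Hadamard space for which $E_{1/2}(x;y,q)=0$ and one of the other two quantities is positive. Clearly $y\notin\{x,q\}$. The function $\beta\mapsto E_\beta(x;y,q)$ is concave and nonnegative, so it vanishes identically. By the first variation formula \cite[II.3.6]{bh}, the angle of the triangle at $y$ equals its comparison angle. By the flat triangle lemma \cite[II.2.9]{bh}, the convex hull of $x,y,q$ is a Euclidean triangle. Hence both quantities vanish, a contradiction.
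\end{proof}

\section{\bf An Auxiliary Property of Convex Functions}

\begin{definition}\label{dini}
A Hadamard space $K$ has the \emph{convex Dini property} if the following holds. Let $C_1\supset C_2\supset\cdots$ be nonempty bounded closed convex subsets of $K$, and let $g_k:C_1\to\mathbb R$ be convex and $1$-Lipschitz. If $g_k\leq0$ on $C_{k+1}$ for all $k$, and $g_k(q)\to0$ for each $q\in\bigcap_kC_k$, then $\inf_{C_k}g_k\to0$.
\end{definition}

The space $\ell^2$ does not have this property: take $C_k=\overline{\rm conv}\{e_j:j\geq k\}$ and $g_k=-\langle e_k,\cdot\rangle$. In this example each step from $C_k$ to $C_{k+1}$ uses up one dimension. The proof of case (i) below shows that this happens in every example.

\begin{theorem}\label{dinithm}
A Hadamard space $K$ has the convex Dini property in each of the following cases:\\
(i) $K$ has finite dimension;\\
(ii) $K$ is CAT($\kappa$) for some $\kappa<0$;\\
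(iii) $K$ is locally compact.
\end{theorem}

\begin{proof}
Suppose that the property fails. After passing to a subsequence, there are $c>0$ and $y_k\in C_k$ with $g_k(y_k)\leq-c$ for all $k$. In case (iii), a subsequence of $\{y_k\}$ converges to some $q\in\bigcap C_k$, and this contradicts $g_k(q)\to0$.

For the other two cases, fix a free ultrafilter on $\mathbb N$ and an integer $m$. For $\mathbf k=(k_1,\dots,k_{m+1})$, let $\lim_{\mathbf k}$ denote the iterated limit $\lim_{k_1}\cdots\lim_{k_{m+1}}$ along this ultrafilter. It is the limit along an ultrafilter on $\mathbb N^{m+1}$. Let $i\leq m$, and let $w$ be a point of ${\rm conv}\{y_{k_{i+1}},\dots,y_{k_{m+1}}\}$ that depends only on $k_{i+1},\dots,k_{m+1}$. We claim that
\begin{equation}\label{claim}
\lim_{\mathbf k}g_{k_i}(w)=0.
\end{equation}
Let $\mathcal V$ be the ultrafilter corresponding to the indices $k_{i+1},\dots,k_{m+1}$. By Lemma \ref{standard}(ii), the sets $\overline{\rm conv}\,w(A)$, $A\in\mathcal V$, have a common point $q$. For each $k$ we have $w\in C_{k+1}$ on a set of $\mathcal V$. Therefore $q\in\bigcap C_k$. Since the sublevel sets of $g_k$ are closed and convex, we also get $g_k(q)\leq\lim_{\mathcal V}g_k(w)\leq0$. Letting $k\to\infty$ proves \eqref{claim}.

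(i) Let $D={\rm diam}\,C_1$. Choose $0<r_1\leq\dots\leq r_m\leq1$ such that $D\sum_{j<i}r_j<cr_i/4$ for all $i$. For $s$ in the box $\Pi=\prod_{i=1}^m[0,r_i]$, define
$$w_{m+1}=y_{k_{m+1}},\qquad w_i=(1-s_i)w_{i+1}\oplus s_iy_{k_i}\quad(i=m,\dots,1).$$
The maps $s\mapsto w_i$ are Lipschitz, uniformly in $\mathbf k$. So the convergence in \eqref{claim}, with $w=w_{i+1}$, is uniform on $\Pi$. Fix $\mathbf k$ such that $|g_{k_i}(w_{i+1})|<cr_1/4$ for all $i\leq m$ and all $s\in\Pi$. Since $d(w_1,w_i)<cr_i/4$ and $g_{k_i}$ is convex and $1$-Lipschitz,
$$g_{k_i}(w_1)>-\frac{cr_i}2\quad\text{if }s_i=0,\qquad g_{k_i}(w_1)<-\frac{cr_i}2\quad\text{if }s_i=r_i.$$
Thus $w_1$ maps opposite faces of $\Pi$ to disjoint compact sets. A sufficiently fine finite open cover of $w_1(\Pi)$ therefore pulls back to a cover of $\Pi$ in which no member meets two opposite faces. By Lebesgue's covering theorem \cite[Chapter IV]{hw}, some $m+1$ members have a common point. Hence the compact set $w_1(\Pi)$ has dimension at least $m$. As $m$ is arbitrary, this is a contradiction.

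(ii) We may assume that $\kappa=-1$. Take $m=2$, and form the ultrapower of $C_1$ along the ultrafilter on $\mathbb N^3$. It is CAT($-1$) by \cite[II.3.10]{bh}. Let $Y_i$ be the point represented by $(y_{k_i})$, and let $g$ be the convex $1$-Lipschitz function represented by $(g_{k_1})$. Then $g(Y_1)\leq-c$. By \eqref{claim} with $i=1$, the function $g$ vanishes on $I=[Y_2,Y_3]$. By \eqref{claim} with $i=2$, the length $4\ell$ of $I$ is at least $c$. For $u\in I$ put
$$s(u)=\sup_{y\neq u}\frac{-g(y)}{d(u,y)}\in(0,1].$$
By convexity, this supremum can be approached with $y\to u$.

Given $u_1\in I$, choose $u_0\in I$ with $d(u_0,u_1)=2\ell$, and let $u$ be the midpoint of $[u_0,u_1]$. Let $y$ be close to $u_1$, with $g(y)<0$. In the hyperbolic comparison triangle of $u_0,u_1,y$, drop the perpendicular from $\bar u$ to $[\bar u_0,\bar y]$. Its foot corresponds to a point $y'=(1-\alpha)u_0\oplus\alpha y$, where $\alpha\to1/2$ as $y\to u_1$. The CAT($-1$) inequality and the hyperbolic law of sines give
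$$\sinh d(u,y')\leq\frac{\sinh\ell}{\sinh2\ell}\,\sinh d(u_1,y).$$
Moreover, $g(y')\leq\alpha g(y)$. Letting $y\to u_1$, we obtain $s(u)\geq s(u_1)\cosh\ell$. Hence $\sup_Is\geq(\sup_Is)\cosh\ell$, which is impossible.
\end{proof}

\section{\bf Proximal Point Algorithm}

In Sections 3--5 we assume that $f$ satisfies $P1$--$P4$ and that $S\neq\varnothing$. A sequence $\{x_k\}$ with steps $\{h_k\}$, $\sum h_k=\infty$, is identified with the step function given by $x(0)=x_0$ and $x(t)=x_k$ for $t_{k-1}<t\leq t_k$, where $t_0=0$. We use only two properties of this function.

\begin{definition}
A bounded sequence in $K$ is an \emph{approximate orbit} of $f$ if it satisfies the following conditions.\\
$A1$: For each bounded $B\subset K$ there is a nonincreasing function $\eta:[0,\infty)\to[0,\infty)$, tending to $0$, such that for $0\leq a\leq b$ and $y\in B$,
$$R(a,b;y):=2\int_a^bf(x(t),y)\,dt+d^2(x(a),y)-d^2(x(b),y)\geq-\eta(a).$$
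$A2$: Given $L,\varepsilon>0$, for all sufficiently large $a$ and all $s\geq0$ there is a nonexpansive $\Phi:K\to K$ such that $d(\Phi x(t),x(t+s))\leq\varepsilon$ for $a\leq t\leq a+L$.
\end{definition}

\begin{lemma}\label{small}
Let $\{x_k\}\subset K$ satisfy $d(x_k,x_{k-1})\to0$ and
\begin{equation}\label{evi}
d^2(x_k,y)\leq d^2(x_{k-1},y)+2h_kf(x_k,y)+e_k,\qquad\forall y\in K,
\end{equation}
where $e_k\geq0$ and $\sum e_k<\infty$. Then $\{x_k\}$ is bounded and satisfies $A1$. It also satisfies $A2$ if $\sum h_k^2<\infty$ and there is $M$ such that, for all $k\geq1$,
\begin{equation}\label{speed}
d(x_k,x_{k-1})\leq Mh_k,\qquad f(x_k,y)\geq-Md(x_k,y)\quad\forall y\in K.
\end{equation}
\end{lemma}

\begin{proof}
Boundedness follows from \eqref{evi} with $y\in S$. Let $\psi$ be the piecewise linear function with $\psi(t_k)=d^2(x_k,y)$. On $(t_{k-1},t_k)$ we have $\psi'(t)\leq2f(x(t),y)+e_k/h_k$. Also, $\psi(t)-d^2(x(t),y)$ is bounded and tends to $0$, uniformly for $y$ in bounded sets. Integration gives $A1$.

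For $A2$ we use Kobayashi's induction \cite{ko}, applied to squared distances. Fix $i\geq1$ and $\tau>0$, and put $y_n=J_\tau^nx_i$ and $a_{m,n}=d^2(x_m,y_n)$. We claim that for $m\geq i$ and $n\geq0$,
\begin{equation}\label{kob}
a_{m,n}\leq M^2\Big[(t_m-t_i-n\tau)^2+n\tau^2+\sum_{k=i+1}^mh_k^2\Big]+\sum_{k=i+1}^me_k.
\end{equation}
For $n=0$ this follows from \eqref{speed}, and for $m=i$ it follows from Lemma \ref{resolvent}(ii),(iii). Otherwise \eqref{evi}, \eqref{res} and $P4$ give
$$(\tau+h_m)a_{m,n}\leq\tau(a_{m-1,n}+e_m)+h_ma_{m,n-1}.$$
Then \eqref{kob} follows by induction on $m+n$, using the identity
$$\tau[(u-h)^2-h^2]+h[(u+\tau)^2-\tau^2]=(\tau+h)u^2.$$
If $x(t)=x_i$ and $x(t+s)=x_m$, then $|t_m-t_i-s|\leq\max\{h_i,h_m\}$. So for $s>0$, condition $A2$ holds with $\Phi=J_{s/n}^n$ and $n$ large. For $s=0$ take the identity.
\end{proof}

\begin{proposition}\label{orbit}
The sequence \eqref{ppa} is an approximate orbit of $f$. If $\sum h_k^2=\infty$, then ${\rm diam}\,x([a,a+L])\to0$ as $a\to\infty$, for every $L>0$.
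\end{proposition}

\begin{proof}
By \eqref{res}, inequality \eqref{evi} holds with $e_k=0$. Put $v_k=d(x_k,x_{k-1})/h_k$. Taking $y\in S$ in \eqref{res} and summing, we get $\sum h_k^2v_k^2<\infty$. Hence the sequence is bounded and satisfies $A1$. By \eqref{res} and the triangle inequality,
\begin{equation}\label{slope}
f(x_k,y)\geq-v_kd(x_k,y),\qquad\forall y\in K.
\end{equation}
Lemma \ref{resolvent}(iii) gives $v_{k+1}\leq v_k$. If $\sum h_k^2<\infty$, then $A2$ follows from Lemma \ref{small} with $M=v_1$.

If $\sum h_k^2=\infty$, then $v_k\to0$. When $x_i$ and $x_j$, $i<j$, both occur in a time interval of length $L$, we have $d(x_i,x_j)\leq v_iL+d(x_{j-1},x_j)$. This proves the last assertion, and $A2$ holds with the constant mapping $\Phi=x(a+s)$.
\end{proof}

Now let $x$ be any approximate orbit. For $0\leq a<b$, let $\sigma(a,b)$ be the minimizer, and $V(a,b)$ the minimum, of
$$y\mapsto\frac1{b-a}\int_a^bd^2(x(t),y)\,dt.$$
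Thus $\sigma_n=\sigma(0,t_n)$.

\begin{lemma}\label{limits}
(i) For $q\in S$, the limit $\varphi(q)=\lim_{t\to\infty}d^2(x(t),q)$ exists. The function $\varphi$ has a unique minimizer $p$ on $S$, and $P_Sx(t)\to p$.\\
(ii) For $L>0$, the limits $\lim_{a\to\infty}d(x(a),x(a+L))$ and $V_L=\lim_{a\to\infty}V(a,a+L)$ exist. Moreover, $V_L\to V:=\sup_{L>0}V_L$ as $L\to\infty$.
\end{lemma}

\begin{proof}
(i) Since $f(x(t),q)\leq0$, condition $A1$ gives $d^2(x(b),q)\leq d^2(x(a),q)+\eta(a)$ for $a\leq b$. So the limit exists. It is continuous and strongly convex in $q$, and therefore has a unique minimizer $p$. The points $q_t=P_Sx(t)$ form a bounded set, and by Lemma \ref{standard}(iv),
$$\varphi(p)\leq\varphi(q_t)\leq d^2(x(t),q_t)+\eta(t)\leq d^2(x(t),p)-d^2(q_t,p)+\eta(t).$$
Hence $q_t\to p$.

(ii) By $A2$, for large $a$ and all $s\geq0$,
\begin{align*}
d(x(a+s),x(a+s+L))&\leq d(x(a),x(a+L))+2\varepsilon,\\
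V(a+s,a+s+L)^{1/2}&\leq V(a,a+L)^{1/2}+\varepsilon.
\end{align*}
The second inequality is obtained by testing with $y=\Phi\sigma(a,a+L)$. So both limits exist. An interval of length $L'$ contains $\lfloor L'/L\rfloor$ nonoverlapping intervals of length $L$. Hence $L'V_{L'}\geq\lfloor L'/L\rfloor LV_L$, and $\liminf_{L'\to\infty}V_{L'}\geq V_L$ for every $L$.
\end{proof}

Fix a closed ball $B$ of $K$, with center $p$ and positive radius, that contains the orbit. Let $D={\rm diam}\,B$, let $\eta$ be given by $A1$, and put $C=(D^2+\eta(0))/2$. The sets
$$S_\delta=\{y\in B:\ f(u,y)\leq\delta\ \text{ for all }u\in B\},\qquad\delta\geq0,$$
are closed and convex, and they contain $p$. We have $S_0\subset S$. Indeed, if $y\in S_0$, then $f(y,\cdot)\geq0$ on $B$ by Lemma \ref{resolvent}(i), while $f(y,p)\leq0$. So $p$ is a local, and hence a global, minimizer of the convex function $f(y,\cdot)$, with value $0$.

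By $P4$ and $A1$,
\begin{equation}\label{gap}
\frac1{b-a}\int_a^bf(u,x(t))\,dt\leq\frac C{b-a},\qquad\forall u\in B.
\end{equation}
By Jensen's inequality, $\sigma(a,b)\in S_{C/(b-a)}$.

\begin{lemma}\label{criterion}
Let $Y$ be the closed convex hull of the orbit and $p$. Suppose that $b_n-a_n\to\infty$ and that $d^2(\sigma(a_n,b_n),q)\to\varphi(q)-V$ for every $q\in S\cap Y$. Then $\sigma(a_n,b_n)$ $\Delta$-converges to $p$.
\end{lemma}

\begin{proof}
A $\Delta$-cluster point $q$ lies in $Y$ and in every $S_\delta$ with $\delta>0$, hence in $S$. It is the asymptotic center of a subsequence, so $\varphi(q)-V\leq\varphi(p)-V$. Therefore $q=p$.
\end{proof}

\section{\bf Convergence of Delayed Means}

In a Hilbert space, the inequality in Lemma \ref{bar}(i) is an equality. We now show that in any Hadamard space it is almost an equality on long and late windows of an approximate orbit, if $y$ is a solution. We approximate the barycenter by an inductive mean of random points, as in Sturm's law of large numbers \cite{st}. The points are taken in \emph{decreasing} order of time, because $P3$ carries flatness of triangles backwards along the orbit.

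\begin{proposition}\label{pyth}
For every approximate orbit and every $q\in S$,
$$\lim_{\Lambda\to\infty}\ \limsup_{a\to\infty}\ \big|d^2(\sigma(a,a+\Lambda),q)-\varphi(q)+V\big|=0.$$
\end{proposition}

\begin{proof}
We may assume that $q\in B$. Fix $\Lambda>0$ and $m\geq2$, and put $L=\Lambda/m$ and $b=a+\Lambda$. Let $s_1,\dots,s_m$ be independent, with $s_i$ uniformly distributed on $[b-iL,b-(i-1)L]$. Put
$$\xi_i=x(s_i),\qquad y_1=\xi_1,\qquad y_i=\Big(1-\frac1i\Big)y_{i-1}\oplus\frac1i\,\xi_i .$$
We write $Z\approx0$ if the random variable $Z$ tends to $0$ in probability as $a\to\infty$.

The quantity $R$ is additive with respect to the interval. So $A1$ gives
\begin{equation}\label{sub}
-\eta(a)\leq R(s,s';y)\leq R(a,b';y)+2\eta(a)
\end{equation}
for $a\leq s\leq s'\leq b'$ and $y\in B$. Thus, if $R(a,b';y)\approx0$, the same is true on every subinterval of $[a,b']$, even a random one. Now $R(a,b;q)\leq d^2(x(a),q)-d^2(x(b),q)\to0$. Also, by $P4$,
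$$\int_a^bR(a,b;x(s))\,ds\leq\int_0^\Lambda\big[d^2(x(a),x(a+u))-d^2(x(b-u),x(b))\big]\,du.$$
The right side tends to $0$ by Lemma \ref{limits}(ii) and dominated convergence. Since $R\geq-\eta(a)$, we obtain
\begin{equation}\label{Rsmall}
R(a,b;q)\approx0,\qquad R(a,b;\xi_i)\approx0\quad(1\leq i\leq m).
\end{equation}

Let $s\leq s'$, $y,z\in B$ and $w=(1-\alpha)y\oplus\alpha z$. The convexity of $f(x(t),\cdot)$ gives
\begin{equation}\label{back}
\begin{split}
R(s,s';w)+E_\alpha(x(s);y,z)\leq{}&(1-\alpha)R(s,s';y)+\alpha R(s,s';z)\\
&+E_\alpha(x(s');y,z).
\end{split}
\end{equation}
We prove by induction on $i$ that
\begin{equation}\label{ind}
R(a,s_i;y_i)\approx0,\qquad E_{1/2}(\xi_i;y_i,q)\approx0.
\end{equation}
For $i=1$ this follows from \eqref{sub} and \eqref{Rsmall}, since $E_{1/2}(\xi_1;\xi_1,q)=0$. Assume \eqref{ind} for $i-1$. Apply \eqref{back} on $[s_i,s_{i-1}]$ with $y=y_{i-1}$, $z=q$ and $\alpha=1/2$. This gives $E_{1/2}(\xi_i;y_{i-1},q)\approx0$. Lemma \ref{flat} then yields the second part of \eqref{ind} for $i$, and also
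\begin{equation}\label{Esmall}
E_{1/i}(q;y_{i-1},\xi_i)\approx0.
\end{equation}
Next apply \eqref{back} on $[a,s_i]$ with $y=y_{i-1}$, $z=\xi_i$ and $\alpha=1/i$. The last term is $E_{1/i}(\xi_i;y_{i-1},\xi_i)=0$, so we get the first part of \eqref{ind}. Hence \eqref{Esmall} holds for $2\leq i\leq m$.

For any $z\in K$ and $i\geq2$, the definition of $E_{1/i}$ reads
\begin{align*}
i\,d^2(y_i,z)={}&(i-1)d^2(y_{i-1},z)+d^2(\xi_i,z)\\
&-\frac{i-1}id^2(y_{i-1},\xi_i)-iE_{1/i}(z;y_{i-1},\xi_i).
\end{align*}
Summing and taking expectations, we get
\begin{equation}\label{sum}
\mathbb E\,d^2(y_m,z)+U=\frac1\Lambda\int_a^bd^2(x(t),z)\,dt-\frac1m\sum_{i=2}^mi\,\mathbb E\,E_{1/i}(z;y_{i-1},\xi_i),
\end{equation}
where $U=\frac1m\sum_{i=2}^m\frac{i-1}i\,\mathbb E\,d^2(y_{i-1},\xi_i)$. Since $\xi_i$ is independent of $y_{i-1}$, we have $\liminf_{a\to\infty}U\geq\gamma_mV_L$, with $\gamma_m=\frac1m\sum_{i=2}^m\frac{i-1}i$. Put $\theta=V-\gamma_mV_L\geq0$.

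For $z=\sigma(a,b)$, the right side of \eqref{sum} is at most $V(a,b)$, which tends to $V_\Lambda\leq V$. Therefore
$$\limsup_{a\to\infty}|U-V|\leq\theta,\qquad\limsup_{a\to\infty}\mathbb E\,d^2(y_m,\sigma(a,b))\leq\theta.$$
For $z=q$, the right side of \eqref{sum} tends to $\varphi(q)$, by \eqref{Esmall} and boundedness. Consequently
$$\limsup_{a\to\infty}\big|d^2(\sigma(a,b),q)-\varphi(q)+V\big|\leq\theta+2D\sqrt\theta.$$
As $\Lambda\to\infty$ we have $\theta\to(1-\gamma_m)V$. Since $\gamma_m\to1$ as $m\to\infty$, the proof is complete.
\end{proof}

\begin{theorem}\label{delayed}
Let $K$ be a closed convex subset of an arbitrary Hadamard space, let $f$ satisfy $P1$--$P4$, and let $S\neq\varnothing$. Let $\{x_k\}$ be generated by \eqref{ppa} with $\sum h_k=\infty$, or more generally let it be an approximate orbit. Then there are times $\bar a_n$, depending on the orbit, such that $\sigma(a_n,a_n+n)$ $\Delta$-converges to $p=\lim P_Sx_k$ for every choice of $a_n\geq\bar a_n$.
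\end{theorem}

\begin{proof}
The set $Y$ of Lemma \ref{criterion} is separable. Let $\{q_j\}$ be dense in $S\cap Y$, and let $\varepsilon_{n,j}$ be the upper limit in Proposition \ref{pyth} for $\Lambda=n$ and $q=q_j$. Choose $\bar a_n$ such that
$$\big|d^2(\sigma(a,a+n),q_j)-\varphi(q_j)+V\big|\leq\varepsilon_{n,j}+\frac1n$$
for all $a\geq\bar a_n$ and $j\leq n$. If $a_n\geq\bar a_n$, then the limit required in Lemma \ref{criterion} holds at every $q_j$. By equicontinuity it holds on $S\cap Y$.
\end{proof}

\section{\bf Ergodic Convergence}

To remove the delay, we have to compare barycenters of windows that are very far apart in time. The convex Dini property enters only through the next lemma. Its point is that the bound does not depend on the length of the interval.

\begin{lemma}\label{key}
Let $K$ have the convex Dini property, and let $x$ be an approximate orbit. For each $\varepsilon>0$ there are $\delta>0$ and $T\geq0$ such that
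$$\int_a^bf(x(t),y)\,dt\geq-\varepsilon\qquad\text{whenever }T\leq a\leq b\text{ and }y\in S_\delta.$$
\end{lemma}

\begin{pro of}
\end{pro of}

\begin{proof}
Suppose not, and put $\delta_1=1$. Given $\delta_k$, choose $b_k\geq a_k\geq k$ and $y_k\in S_{\delta_k}$ such that the convex function $G_k=\int_{a_k}^{b_k}f(x(t),\cdot)\,dt$ satisfies $G_k(y_k)<-\varepsilon$. Then choose $0<\delta_{k+1}\leq\delta_k/2$ with $(b_k-a_k)\delta_{k+1}\leq1/k$, so that $G_k\leq1/k$ on $S_{\delta_{k+1}}$.

By $A1$, on $B$ the function $G_k$ lies above the $2D$-Lipschitz function
$$\ell_k=\tfrac12\big[d^2(x(b_k),\cdot)-d^2(x(a_k),\cdot)-\eta(a_k)\big].$$
Define
$$g_k(y)=\inf_{z\in B}\big[G_k(z)+2D\,d(z,y)\big]-\frac1k,\qquad y\in B.$$
Then $\ell_k\leq g_k+1/k\leq G_k$. The function $g_k$ is $2D$-Lipschitz, and it is convex by Lemma \ref{standard}(i). We have $g_k\leq0$ on $S_{\delta_{k+1}}$. If $q\in\bigcap_kS_{\delta_k}=S_0\subset S$, then $\ell_k(q)\to0$ by Lemma \ref{limits}(i), and hence $g_k(q)\to0$. But $g_k(y_k)<-\varepsilon$ for all $k$. This contradicts Definition \ref{dini} for the sets $S_{\delta_k}$ and the functions $g_k/(2D)$.
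\end{proof}

\begin{theorem}\label{uniform}
Let $K$ have the convex Dini property, let $f$ satisfy $P1$--$P4$ with $S\neq\varnothing$, and let $x$ be an approximate orbit of $f$. Then, as $b-a\to\infty$,
\begin{equation}\label{unif}
V(a,b)\to V\qquad\text{and}\qquad d^2(\sigma(a,b),q)\to\varphi(q)-V\quad\forall q\in S.
\end{equation}
In particular, $\sigma(a_n,b_n)$ $\Delta$-converges to $p$ whenever $b_n-a_n\to\infty$.
\end{theorem}

\begin{proof}
Fix $\varepsilon>0$, take $\delta$ and $T$ from Lemma \ref{key}, and fix $L>C/\delta$. Increase $T$ so that $\eta(a)\leq\varepsilon$ and $|V(a,a+L)-V_L|\leq\varepsilon$ for all $a\geq T$.

Let $a\geq T$ and $N\geq1$. Put $\tau_j=a+jL$ and $c_j=\sigma(\tau_j,\tau_{j+1})$. Let $u,v$ be independent and uniformly distributed on $[0,L]$, and put
$$\xi_k=x(\tau_k+u+v),\qquad w_k={\rm bar}(\xi_k).$$
Apply \eqref{gap} on $[\tau_k+u,\tau_{k+1}+u]$ and average over $u$. Jensen's inequality then gives $w_k\in S_\delta$.

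Let $0\leq j<N$. Apply $A1$ on $[\tau_j+u,\tau_N+u]$ with $y=c_j$, and average over $u$. With Lemma \ref{bar}(i), this yields
\begin{equation}\label{step1}
V(\tau_N,\tau_{N+1})+d^2(c_N,c_j)-V(\tau_j,\tau_{j+1})\leq\varepsilon+2\sum_{k=j}^{N-1}L\,\mathbb E f(\xi_k,c_j).
\end{equation}
By Jensen's inequality, $P4$, and Jensen's inequality again,
\begin{align*}
L\,\mathbb Ef(\xi_k,c_j)&\leq\int_{\tau_j}^{\tau_{j+1}}\mathbb Ef(\xi_k,x(s))\,ds\leq-\int_{\tau_j}^{\tau_{j+1}}\mathbb Ef(x(s),\xi_k)\,ds\\
&\leq-\int_{\tau_j}^{\tau_{j+1}}f(x(s),w_k)\,ds.
\end{align*}
We sum first over $j$ and then over $k$. Lemma \ref{key} gives
$$\sum_{0\leq j\leq k<N}L\,\mathbb Ef(\xi_k,c_j)\leq-\sum_{k=0}^{N-1}\int_a^{\tau_{k+1}}f(x(s),w_k)\,ds\leq N\varepsilon.$$
Averaging \eqref{step1} over $j$, we obtain
$$\frac1N\sum_{j=0}^{N-1}d^2(c_N,c_j)\leq5\varepsilon.$$
Since $d^2(x(t),c_N)\leq d^2(x(t),c_j)+2D\,d(c_N,c_j)$, it follows that, with $b=a+NL$,
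$$\frac1{b-a}\int_a^bd^2(x(t),\sigma(b,b+L))\,dt\leq V_L+\varepsilon+2D\sqrt{5\varepsilon}.$$
On the other hand, $V(a,b)\geq\frac1N\sum_{j<N}V(\tau_j,\tau_{j+1})\geq V_L-\varepsilon$.

Every sufficiently long interval $[a,b]$ becomes one of the above kind when an initial piece of length at most $T+L$ is removed. So Lemma \ref{bar}(i) shows that, as $b-a\to\infty$,
\begin{align*}
\limsup|V(a,b)-V_L|&\leq\varepsilon+2D\sqrt{5\varepsilon},\\
\limsup d^2\big(\sigma(a,b),\sigma(b,b+L)\big)&\leq2\varepsilon+2D\sqrt{5\varepsilon}.
\end{align*}
These bounds hold for every $L>C/\delta$. Let $L\to\infty$, using Lemma \ref{limits}(ii) and Proposition \ref{pyth}, and then let $\varepsilon\to0$. This proves \eqref{unif}. The last assertion follows from Lemma \ref{criterion}.
\end{proof}

We can now prove Lions' theorem. Besides the barycenters \eqref{mean}, we treat the recursive means
$$\bar x_1=x_1,\qquad\bar x_n=\Big(1-\frac{h_n}{t_n}\Big)\bar x_{n-1}\oplus\frac{h_n}{t_n}\,x_n,$$
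which need only one geodesic per step.

\begin{theorem}\label{lions}
Let $K$ be a closed convex subset of a Hadamard space. Assume that $K$ has finite dimension, or is CAT($\kappa$) for some $\kappa<0$, or more generally has the convex Dini property. Let $f$ satisfy $P1$--$P4$, let $S\neq\varnothing$, and let $\{x_k\}$ be generated by \eqref{ppa} with $\sum h_k=\infty$. Then $d(\sigma_n,\bar x_n)\to0$, and both $\{\sigma_n\}$ and $\{\bar x_n\}$ $\Delta$-converge to the equilibrium point $p=\lim P_Sx_k$.
\end{theorem}

\begin{proof}
The convergence of $\{\sigma_n\}$ follows from Theorem \ref{dinithm}, Proposition \ref{orbit} and Theorem \ref{uniform}. It remains to compare the two means. Since $E_\alpha\geq0$ and $d(\bar x_k,x_k)=(1-h_k/t_k)d(\bar x_{k-1},x_k)$, we have
$$t_kd^2(\bar x_k,z)\leq t_{k-1}d^2(\bar x_{k-1},z)+h_kd^2(x_k,z)-h_kd^2(x_k,\bar x_k)$$
for all $z\in K$, where the first term on the right is absent for $k=1$. Let $\bar x(t)$ be the step function of $\{\bar x_k\}$. Summing with $z=\sigma_n$, we get
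$$d^2(\bar x_n,\sigma_n)\leq V(0,t_n)-\frac1{t_n}\int_0^{t_n}d^2(x(t),\bar x(t))\,dt.$$
The first term tends to $V$ by \eqref{unif}. If $\sum h_k^2=\infty$, then $V=0$ by Proposition \ref{orbit}, and we are done. Otherwise the steps are bounded. Since $d(\bar x_k,\bar x_{k-1})\leq Dh_k/t_k$, the oscillation of $\bar x$ on $[a,a+L]$ then tends to $0$ as $a\to\infty$. Cutting $[0,t_n]$ into intervals of length $L$, we see that the lower limit of the averaged integral is at least $V_L$. This holds for every $L$, so that lower limit is at least $V$.
\end{proof}

\begin{remark}
The convex Dini property is sufficient for the conclusion but not necessary, as Hilbert space shows. We do not characterize the Hadamard spaces in which Lions' theorem holds.
\end{remark}

\section{\bf A Counterexample}

The bifunction of our example will be prescribed along a curve and then extended. The extension lemma is a metric version of Krauss' representation of monotone operators by skew-symmetric saddle functions \cite{kr}.

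\begin{lemma}\label{ext}
Let $X$ be a bounded Hadamard space. Let $(z_i,\phi_i)_{i\in I}$ be a nonempty family in which $z_i\in X$, the functions $\phi_i:X\to\mathbb R$ are convex and $M$-Lipschitz, and $\phi_i(z_j)+\phi_j(z_i)\leq0$ for all $i,j\in I$. Then there is a Lipschitz bifunction $f$ on $X$, convex in the second variable, such that $f(x,y)=-f(y,x)$ for all $x,y$, and $f(z_i,\cdot)\geq\phi_i$ for all $i$.
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the smallest set of pairs that contains the family and contains
$$\big((1-\alpha)z\oplus\alpha z',\ (1-\alpha)\phi+\alpha\phi'\big),\qquad0\leq\alpha\leq1,$$
whenever it contains $(z,\phi)$ and $(z',\phi')$. All functions occurring in $\mathcal G$ are convex and $M$-Lipschitz. By convexity and induction, first in one pair and then in the other, $\phi(z')+\phi'(z)\leq0$ for any two pairs of $\mathcal G$. Put
$$F(x,y)=\sup_{(z,\phi)\in\mathcal G}\big[\phi(y)-Md(x,z)\big].$$
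This is finite, since $\phi(z)\leq0$ and $X$ is bounded. It is $M$-Lipschitz in each variable and convex in $y$. It is concave in $x$ by Lemma \ref{standard}(i) and the definition of $\mathcal G$. Moreover,
$$\phi(y)-Md(x,z)+\phi'(x)-Md(y,z')\leq\phi(z')+\phi'(z)\leq0,$$
so $F(x,y)+F(y,x)\leq0$. Hence $f(x,y)=\frac12[F(x,y)-F(y,x)]$ satisfies $f\geq F$ and has the required properties.
\end{proof}

We begin the construction with a weakly null curve in a Hilbert space whose means do not converge strongly, in the spirit of \cite{bt}. We then add small excursions into parts of the space where geodesics branch.

\begin{theorem}\label{counter}
There are a bounded separable Hadamard space $X$ and a Lipschitz skew-symmetric bifunction $f$ on $X$, satisfying $P1$--$P4$ and with $S\neq\varnothing$, such that the following holds. For every bounded sequence of steps with $\sum h_k=\infty$ there is $x_0\in X$ for which the means \eqref{mean} of the sequence \eqref{ppa} do not $\Delta$-converge.
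\end{theorem}

\begin{proof}
\emph{Step 1: the space.} Let $H=\mathbb R\oplus\ell^2(\mathbb Z)\oplus L^2(\mathbb R)$, with points $w=(z,u,v)$. Let $0<\varepsilon<1/8$ be a small number, to be fixed in Step 2. Put
$$Q=\{0\leq z\leq1,\ \|u\|_{\ell^1}\leq5\varepsilon,\ \|v\|\leq2\},\qquad\nu_n(w)=\frac{u_n-z-3\varepsilon}{\sqrt2}.$$
The affine function $\nu_n$ has the unit gradient $N_n=(-1,e_n,0)/\sqrt2$. We call $Q\cap\{\nu_n>0\}$ the $n$th cap. The closures of the caps are pairwise disjoint. The orthogonal projection onto the hyperplane $\{\nu_n=0\}$ maps the $n$th cap into the closed convex set
$$Q_0=Q\cap\{\nu_m\leq0\text{ for all }m\}.$$

Let $X$ consist of two copies of $Q$, the sheets $+$ and $-$, glued along $Q_0$. It is a Hadamard space by Reshetnyak's theorem \cite[II.11.1]{bh}. Let $\pi:X\to Q$ be the natural map. Let $\nu_n^\pm$ be equal to $\max\{\nu_n\circ\pi,0\}$ on the sheet $\pm$ and to $0$ on the other sheet. These maps are $1$-Lipschitz.

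If $x$ and $y$ do not lie in opposite copies of one cap, then the segment $[\pi x,\pi y]$ lifts to the geodesic $[x,y]$. If they lie in opposite copies of the $n$th cap, then the geodesic projects to the shortest path from $\pi x$ to $\pi y$ that touches $\{\nu_n=0\}$. This path is obtained by reflection, and it stays in the closure of the cap. Therefore
\begin{equation}\label{metric}
d^2(x,y)=\|\pi x-\pi y\|^2+4\sum_n\big[\nu_n^+(x)\nu_n^-(y)+\nu_n^-(x)\nu_n^+(y)\big].
\end{equation}

Let $\zeta\in H$ and $\beta\geq0$. Each of the two functions $\langle\zeta,\pi\,\cdot\,\rangle+\beta\nu_n^\pm$ is convex on $X$ provided that
\begin{equation}\label{convex}
2\langle\zeta,N_n\rangle+\beta\geq0\qquad\text{and}\qquad\langle\zeta,N_m\rangle=0\ \text{ for }m\neq n.
\end{equation}
This is clear along geodesics of the first kind. Along a geodesic reflected in the $m$th cap, the component of $\pi$ orthogonal to $N_m$ is affine, and $\nu_m\circ\pi=|s|$ for an affine parameter $s$. If $m\neq n$, the function is affine along this geodesic. If $m=n$, it is an affine function plus $\langle\zeta,N_n\rangle|s|+\beta\max\{\pm s,0\}$, which is convex by \eqref{convex}.

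\emph{Step 2: the bifunction.} Let $\gamma(\tau)\in L^2(\mathbb R)$ be the function $\lambda\mapsto e^{-(\lambda-\tau)^2}$, normalized to have norm one. Then $\langle\gamma(\tau),\gamma(\tau+s)\rangle=e^{-s^2/2}$. Let $\chi:\mathbb R\to[0,4]$ be smooth and $6$-periodic, with $\chi=0$ on $[0,1]$ and $\chi=4$ on $[2,5]$. Put $r=(1-\varepsilon^2\chi^2)^{1/2}$ and
$$\omega(\tau)=\big(0,\ \varepsilon\chi(\tau)e_n,\ r(\tau)\gamma(\tau)\big),\qquad12n\leq\tau<12n+12.$$
This is a smooth curve of unit vectors in $Q$, with bounded derivatives. Let $\xi(\tau)\in X$ be its lift to the sheet $+$ if $\tau<12n+6$, and to the sheet $-$ otherwise. Define
$$\psi_\tau(y)=-\langle\omega'(\tau),\pi y\rangle+\sqrt2\,\varepsilon|\chi'(\tau)|\,\nu_n^{*}(y),$$
where $*$ is the sign opposite to that of the sheet used at time $\tau$. By \eqref{convex}, $\psi_\tau$ is convex. It is Lipschitz, uniformly in $\tau$, and it vanishes at $\xi(\tau)$ and at $0\in Q_0$. We claim that, for small $\varepsilon$,
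\begin{equation}\label{mono}
\psi_\tau(\xi(\tau+s))+e^{-s}\psi_{\tau+s}(\xi(\tau))\leq0,\qquad\forall\tau\in\mathbb R,\ s\geq0.
\end{equation}
The left side equals $-\Theta+\rho$, where
$$\Theta(\tau,s)=\langle\omega'(\tau),\omega(\tau+s)\rangle+e^{-s}\langle\omega'(\tau+s),\omega(\tau)\rangle$$
and $\rho$ collects the terms containing $\nu_n^*$. We have $\rho=O(\varepsilon^2)$, and $\rho=0$ unless $1\leq s\leq12$.

For $\varepsilon=0$ the function $\Theta$ equals $\Theta_0(s)=s(1-e^{-s})e^{-s^2/2}$, and $\Theta_0(s)\geq cs^2$ on $[0,12]$ for some $c>0$. Since $\|\omega\|=1$, both $\Theta$ and $\partial_s\Theta$ vanish at $s=0$, for every $\varepsilon$. The kernel $\langle\omega(\tau),\omega(\tau')\rangle$ differs from its value for $\varepsilon=0$ by $O(\varepsilon^2)$, uniformly and together with its derivatives up to order three. Hence $|\Theta-\Theta_0|+\rho=O(\varepsilon^2s^2)$ for $0\leq s\leq12$, and \eqref{mono} holds in this range if $\varepsilon$ is small. For $s>12$ the $u$-components are orthogonal, and
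$$\Theta=r(\tau)r(\tau+s)e^{-s^2/2}\Big[s(1-e^{-s})+\frac{r'}r(\tau)+e^{-s}\frac{r'}r(\tau+s)\Big].$$
This is positive for small $\varepsilon$, because $r'/r=O(\varepsilon^2)$. Thus \eqref{mono} is proved, and we fix $\varepsilon$.

Apply Lemma \ref{ext} to the pairs $(\xi(\tau),e^{-\tau}\psi_\tau)$, $\tau\geq0$, together with the pair $(0,0)$. We obtain a Lipschitz skew-symmetric $f$ satisfying $P1$--$P4$, with $0\in S$ and $f(\xi(\tau),\cdot)\geq e^{-\tau}\psi_\tau$.

\emph{Step 3: the iterates follow the curve.} Suppose that $h_k\leq\bar h$ for all $k$. Let $T_0\geq\max\{1,\bar h\}$ be large, and put $T_k=T_0+t_k$, $\xi_k=\xi(\log T_k)$ and $x_0=\xi_0$. Fix $k\geq1$, and write $\tau=\log T_k$ and $\theta=h_k/T_k$. If $T_0$ is large, then $\omega(\tau)-\theta\omega'(\tau)\in Q$. Let $\tilde\xi_k$ be the lift of this point to the sheet used at time $\tau$. By \eqref{metric} and $\langle\omega,\omega'\rangle=0$, for all $y\in X$,
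\begin{align*}
d^2(\tilde\xi_k,y)-d^2(\tilde\xi_k,\xi_k)-d^2(\xi_k,y)&\geq2\theta\langle\omega'(\tau),\pi y\rangle-2\sqrt2\,\theta\varepsilon|\chi'(\tau)|\nu_n^*(y)\\
&=-2\theta\psi_\tau(y)\geq-2h_kf(\xi_k,y).
\end{align*}
Hence $\xi_k=J_{h_k}\tilde\xi_k$. Since $\log T_k-\log T_{k-1}<1$, the points $\tilde\xi_k$ and $\xi_{k-1}$ do not lie in opposite copies of a cap. Taylor's formula for $t\mapsto\omega(\log t)$ therefore gives $d(\tilde\xi_k,\xi_{k-1})\leq C_0h_k^2/T_{k-1}^2$, where $C_0$ depends only on $\omega$. The resolvents are nonexpansive and $T_j\leq2T_{j-1}$, so
\begin{equation}\label{track}
d(x_k,\xi_k)\leq C_0\bar h\sum_{j\geq1}\frac{h_j}{T_{j-1}^2}\leq\frac{2C_0\bar h}{T_0},\qquad\forall k.
\end{equation}

\emph{Step 4: the barycenters.} Let $t$ be uniformly distributed on $(0,T]$, and put
$$b(T)={\rm bar}\big(\xi(\log t)\big),\qquad\bar w=\mathbb E\,\omega(\log t),\qquad A_m^\pm=\mathbb E\,\nu_m^\pm(\xi(\log t)).$$
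By \eqref{metric}, $b(T)$ is the minimizer of
$$G(y)=\|\pi y-\bar w\|^2+4\sum_m\big[A_m^-\nu_m^+(y)+A_m^+\nu_m^-(y)\big].$$

Suppose first that $T=e^{12n+1}$. All $u$-coordinates of $\bar w$ are at most $4\varepsilon/e<3\varepsilon$, so $\bar w\in Q_0$. Hence $b(T)=\bar w$, and its $z$-coordinate is $0$.

Now let $T=e^{12n+11}$. Then $A:=A_n^+$ does not depend on $n$, and $0<A<e^{-5}\varepsilon/\sqrt2$. The interval $12n+8\leq\log t\leq12n+11$ has probability $1-e^{-3}>0.95$. Therefore $A_n^->A$ and $\nu_n(\bar w)>0.8\,\varepsilon/\sqrt2>2A$. It follows that
$$G(y)\geq\|\pi y-\bar w\|^2+4A\nu_n(\pi y),$$
with equality on the copy of the $n$th cap in the sheet $-$. The right side is minimal when $\pi y=\bar w-2AN_n$, and this point lies in the $n$th cap. Hence $\pi b(T)=\bar w-2AN_n$, and its $z$-coordinate is $\sqrt2A$.

Choose $T_0$ so large that the bound in \eqref{track} is less than $A/2$. For large $T$, let $k(T)$ be the first index with $T_{k(T)}\geq T$. The curve $t\mapsto\xi(\log t)$ has speed $O(1/t)$, and the uniform distributions on $(0,T]$ and $[T_0,T_{k(T)}]$ differ by $o(1)$ in total variation. So Lemma \ref{bar}(iii) gives
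$$d(\sigma_{k(T)},b(T))<A/2\qquad\text{for all large }T.$$

Let $T$ run through one of the two sequences above. Each fixed $u$-coordinate of $\pi b(T)$ tends to $0$, so $\pi\sigma_{k(T)}$ eventually stays outside each fixed cap. By \eqref{metric}, for each $y\in X$ we eventually have $d(\sigma_{k(T)},y)=\|\pi\sigma_{k(T)}-\pi y\|$. Hence every weak cluster point of $\pi\sigma_{k(T)}$ lies in $Q_0$ and is a $\Delta$-cluster point of $\{\sigma_k\}$. The first sequence gives a cluster point with $z\leq A/2$. The second gives one with $z\geq\sqrt2A-A/2>A/2$. So $\{\sigma_k\}$ does not $\Delta$-converge.
\end{proof}

\begin{remark}
For constant steps, the iterates in Theorem \ref{counter} do $\Delta$-converge. Indeed, $v_k\to0$ in \eqref{slope}, so by $P4$ each $\Delta$-cluster point of $\{x_k\}$ lies in every $S_\delta$, $\delta>0$. It minimizes $\varphi$ on $S$, and hence equals $p$. Thus in a general Hadamard space, averaging can destroy the convergence of the proximal point algorithm.
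\end{remark}

\section{\bf Applications to Splitting Methods and Saddle Point Problems}

1. Let $f=f_1+\dots+f_r$, where each $f_i$ satisfies $P1$ and $P3$ and is $M$-Lipschitz in each variable. Given $x_{k-1}\in K$, put $z_0=x_{k-1}$ and
\begin{equation}\label{split}
z_i=\mathop{\rm argmin}_{y\in K}\Big\{f_i(z_{i-1},y)+\frac1{2h_k}d^2(z_{i-1},y)\Big\}\quad(1\leq i\leq r),\qquad x_k=z_r.
\end{equation}
Each step is a strongly convex minimization, and no auxiliary equilibrium problem has to be solved. For $r=1$ this is an analogue of the explicit method of \cite{br}. For $f_i(x,y)=g_i(y)-g_i(x)$ it is Ba\v c\'ak's cyclic proximal algorithm \cite{bac2} for minimizing $g_1+\dots+g_r$. Ergodic convergence of that algorithm is known under $(\overline{Q_4})$; see the account in \cite[Section 4]{pi}.

\begin{corollary}
In this setting, let $f$ be monotone with $S\neq\varnothing$, and suppose that $\sum h_k=\infty$ and $\sum h_k^2<\infty$. If $K$ has finite dimension or is CAT($\kappa$) for some $\kappa<0$, then the means \eqref{mean} of the sequence \eqref{split} $\Delta$-converge to $\lim P_Sx_k$. For arbitrary $K$, the conclusion of Theorem \ref{delayed} holds.
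\end{corollary}

\begin{proof}
By strong convexity, for all $y\in K$,
$$d^2(z_i,y)+d^2(z_{i-1},z_i)\leq d^2(z_{i-1},y)+2h_k\big[f_i(z_{i-1},y)-f_i(z_{i-1},z_i)\big].$$
Taking $y=z_{i-1}$ gives $d(z_{i-1},z_i)\leq Mh_k$. So the bracket is at most $f_i(x_k,y)+(r+1)M^2h_k$. Summing over $i$, we obtain \eqref{evi} with $e_k=2r(r+1)M^2h_k^2$. Also, \eqref{speed} holds with the constant $rM$. By Lemma \ref{small}, the sequence is an approximate orbit. Now apply Theorems \ref{dinithm}, \ref{uniform} and \ref{delayed}.
\end{proof}

2. Let $K_1$ and $K_2$ be Hadamard spaces of finite dimension. Let $g:K_1\times K_2\to\mathbb R$ be convex and lower semicontinuous in the first variable, and concave and upper semicontinuous in the second. The product $K=K_1\times K_2$ has finite dimension, and the bifunction
$$f\big((x_1,x_2),(y_1,y_2)\big)=g(y_1,x_2)-g(x_1,y_2)$$
satisfies $P1$--$P4$. Its equilibrium points are the saddle points of $g$. If a saddle point exists, Theorem \ref{lions} shows that both kinds of means of the proximal iterates $\Delta$-converge to one, for all steps with divergent sum. This covers convex-concave games on complete Euclidean buildings and on CAT(0) complexes with finitely many shapes of cells, whether or not they are locally finite.

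\end{document}
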